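# A Martingale-Free Convergence Proof for Stochastic Approximation with Poisson Streaming Data

Claude

*Autonomous unpublished manuscript*

***Abstract*—Wang and Chi proposed a stochastic approximation (SA) algorithm that learns a nonnegative subspace from streaming counts. Their convergence result has two parts: the surrogate, empirical and expected losses share an almost sure limit, and the estimate converges to a local minimum, which their proof identifies with a stationary point. We give an elementary proof under the same assumptions. One deterministic inequality, estimated in two ways, yields convergence of the losses, and stationarity follows from the Cauchy–Schwarz inequality. No martingales, empirical-process theorems or limits of surrogate functions are needed. We also prove that the entire sequence of estimates converges, where the original argument treats subsequences. Finally, an example shows that "local minimum" must be read as "stationary point", since the limit can be a saddle point with probability one.**

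***Index Terms*—Count data, stochastic approximation, online matrix factorization, majorization-minimization, pathwise convergence.**

## I. Introduction

Streams of count vectors are often described by a Poisson model whose rates lie in a low-dimensional subspace. The SA algorithm of Wang and Chi [1] learns this subspace online. It encodes each new observation with the current estimate, and then minimizes a surrogate loss in which all past codes are frozen. The difficulty in its analysis is to show that the error caused by these outdated codes vanishes.

The established method is due to Mairal, Bach, Ponce and Sapiro [2]. It was extended to general surrogates in [3], [4], and to Markovian data in [5], [6]. The most direct versions known to us are [3, Props. 3.3 and 3.4] and [4, Thm. 1], and [1] follows the same plan. An empirical-process bound shows that the minimal surrogate value is a quasi-martingale. The quasi-martingale convergence theorem and a lemma on series then show that the gap between the surrogate and empirical losses tends to zero. Finally, stationarity is obtained by extracting a limit of the surrogate functions.

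We follow a different quantity, the *expected* loss plus the gap. It decreases along each sample path, up to an error bounded by a constant times the step length times the error of the empirical frequencies. These errors are summable, so no conditional expectation is ever taken. Bounded counts take finitely many values, so the frequencies are controlled by the variance of a binomial variable and the strong law of large numbers. Finiteness alone would remove the empirical-process bound from the earlier proofs, but would leave their martingale step in place. For stationarity, we compare gradients at finite times.

Several ingredients have precedents. An objective plus a gap is the free energy of Neal and Hinton [7]. It is also the monotone quantity in the incremental methods of [8], [9], which, unlike the SA algorithm, overwrite old surrogates and use known weights. Perturbing a Lyapunov function to absorb noise is a classical device [10]. The $O(1/t)$ step bound comes from [2], and our inequality (13) takes the place of the series lemma used there. Bounding a gradient error by the square root of the gap appears in [3], and Lemma 1 is a case of Danskin's theorem [11]. The tractability of rank-one Poisson factorization [12] and the saddle points of quadratically regularized factorization [13] are known in the batch setting. Everything we need from these sources is proved below.

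Section II defines the losses, and Section III gives the algorithm and the assumptions. Section IV states the theorems, Section V contains the counterexample, and Section VI concludes. The remaining proofs are in the appendices.

*Notations:* $\|\cdot\|$ is the Euclidean or Frobenius norm, with inner product $\langle\cdot,\cdot\rangle$. The $i$th row of $\mathbf D$ is $\mathbf d_i^T$, and $\mathbf 1$ is the all-ones vector. The exponential $e^{\mathbf x}$ is taken entrywise. We omit the hats that [1] places on estimates.

## II. Signal Model and Problem Statement

The observations $\mathbf y_1,\mathbf y_2,\ldots\in\mathbb Z_+^N$ are i.i.d. with law $p$. Given $\lambda,\mu>0$, the penalized Poisson loss of a matrix $\mathbf D\in\mathbb R_+^{N\times K}$ and a code $\mathbf a\in\mathbb R_+^K$ is

$$\ell'(\mathbf y,\mathbf D,\mathbf a)=\sum_{i=1}^N\left[\mathbf d_i^T\mathbf a-y_i\log(\mathbf d_i^T\mathbf a)+\log y_i!\right]+\lambda\|\mathbf D\|^2+\mu\|\mathbf a\|^2. \tag{1}$$

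Here $0\log0=0$, and a positive count at rate zero costs $+\infty$. Thus $\ell'$ is nonnegative and lower semicontinuous. The sum in (1) is convex in $\mathbf D$ and in $\mathbf a$ separately.

Let $\mathcal D\subseteq\mathbb R_+^{N\times K}$ and $\mathcal A\subseteq\mathbb R_+^K$ be closed convex feasible sets. In [1] they are the full orthants, which we call the *orthant case*. Allowing smaller sets also covers the reading of [1] in which its boundedness assumptions are enforced as constraints. Define

$$\ell(\mathbf y,\mathbf D)=\min_{\mathbf a\in\mathcal A}\ell'(\mathbf y,\mathbf D,\mathbf a),\qquad f_t(\mathbf D)=\frac1t\sum_{n=1}^t\ell(\mathbf y_n,\mathbf D),\qquad f(\mathbf D)=\mathbb E\,\ell(\mathbf y_1,\mathbf D). \tag{2}$$

When the minimum is finite, it is attained at a unique code $\mathbf a(\mathbf y,\mathbf D)$. A point $\mathbf D_*\in\mathcal D$ is *stationary* if

$$\langle\nabla f(\mathbf D_*),\mathbf D-\mathbf D_*\rangle\ge0\quad\text{for all }\mathbf D\in\mathcal D. \tag{3}$$

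## III. The Stochastic Approximation Algorithm

Starting from $\mathbf D_0$, Algorithm 1 of [1] computes, for $t\ge1$,

$$\mathbf a_t=\mathbf a(\mathbf y_t,\mathbf D_{t-1}), \tag{4}$$

$$\mathbf D_t=\operatorname*{argmin}_{\mathbf D\in\mathcal D}f'_t(\mathbf D),\qquad f'_t(\mathbf D):=\frac1t\sum_{n=1}^t\ell'(\mathbf y_n,\mathbf D,\mathbf a_n). \tag{5}$$

As in the analysis in [1], these minima are finite and are computed exactly. The assumptions are the following.

**A1)** The estimates $\mathbf D_t$, $t\ge1$, lie in a compact set $\mathcal C_2\subseteq\mathcal D$.

**A2)** A compact set $\mathcal C_3\subseteq\mathcal A$ contains $\mathbf a_1$ and the codes $\mathbf a(\mathbf y,\mathbf D)$ for all $\mathbf D\in\mathcal C_2$ and all $\mathbf y$ in the support of $p$. The rates $\mathbf d_i^T\mathbf a$ are positive on $\mathcal C_2\times\mathcal C_3$.

**A3)** The support $\mathcal C_1\subset\mathbb Z_+^N$ of $p$ is compact, and hence finite.

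These are the assumptions of [1] in the form used there; see its Section III-B and the proof of its Lemma 5. We allow $\mathcal C_2$ and $\mathcal C_3$ to depend on the sample path.

The next observation is proved in Appendix A. It is needed only to pass from subsequences to the whole sequence, and for the counterexample.

**Proposition 1.** *In the orthant case, assume A3 and $\mathbf a_1\ne\mathbf 0$, and put $\mathbf w=\mathbf a_1/\|\mathbf a_1\|$.*

*(i) For every $t\ge1$, $\mathbf D_t=\mathbf u_t\mathbf w^T$ with $\mathbf u_t\in\mathbb R_+^N$. Every code $\mathbf a(\mathbf y,\mathbf u\mathbf w^T)$ is a multiple of $\mathbf w$.*

*(ii) The function $\phi(\mathbf x)=f(e^{\mathbf x}\mathbf w^T)$ is strictly convex on $\mathbb R^N$.*

*Remark:* The exact iteration therefore never leaves rank one. We make no such claim about implementations that solve (4) and (5) approximately.

## IV. Convergence Analysis

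The following statements correspond to Theorems 1 and 2 of [1]. They are proved in Appendix B.

**Theorem 1.** *Under A1–A3, with probability one the sequences $f'_t(\mathbf D_t)$, $f_t(\mathbf D_t)$ and $f(\mathbf D_t)$ have a common finite limit.*

**Theorem 2.** *Under A1–A3, with probability one every limit point of $\{\mathbf D_t\}$ is stationary. In the orthant case, that is, for Algorithm 1 of [1], the whole sequence converges to a stationary point.*

Theorem 2 of [1] uses the words "local minimum". Its proof declares this equivalent to the inequality in (3) for $\mathbf D\in\mathcal C_2$, and argues that limit points satisfy it. Theorem 2 above contains that conclusion. With the usual meaning of "local minimum", the statement is false, as Section V shows.

*Remark:* Let $p_t(\mathbf y)$ be the frequency of $\mathbf y$ among $\mathbf y_1,\ldots,\mathbf y_t$, and let $\epsilon_t=\sum_{\mathbf y\in\mathcal C_1}|p_t(\mathbf y)-p(\mathbf y)|$. Randomness is used only to obtain

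$$\epsilon_t\to0\qquad\text{and}\qquad\sum_t\epsilon_t/t<\infty. \tag{6}$$

Under A1 and A2, both conclusions therefore hold for every sequence in $\mathcal C_1$ that satisfies (6). Repeated passes through a finite data set, each in an arbitrary order, are an example.

## V. A Counterexample to Local Minimality

Consider the orthant case with $N=2$ and $K\ge2$. Take $\lambda=1/5$ and $\mu=1/10$, the values in the synthetic experiments of [1]. Let $p$ be uniform on $\{(5,1)^T,(1,5)^T\}$, and let $\mathbf D_0$ be any nonnegative matrix without a zero row.

### A. The Assumptions Hold

All counts are positive. By induction, the minima in (4) and (5) are finite, no $\mathbf a_t$ vanishes, and no $\mathbf D_t$ has a zero row. Hence Proposition 1 applies. Optimality under rescaling, of a code $\mathbf a=\mathbf a(\mathbf y,\mathbf D)$ and of a row of $\mathbf D_t$, gives respectively

$$\mathbf 1^T\mathbf D\mathbf a+\tfrac15\|\mathbf a\|^2=6,\qquad \frac{u_{t,i}}t\sum_{n=1}^t\|\mathbf a_n\|+\tfrac25u_{t,i}^2=\frac1t\sum_{n=1}^ty_{n,i}\in[1,5]. \tag{7}$$

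The first identity gives $\|\mathbf a\|\le6$. The second then gives $1/8\le u_{t,i}\le4$. For $\mathbf D=\mathbf u\mathbf w^T$ with $\mathbf u$ in this range, the first gives $\|\mathbf a\|\ge1/2$. So A1–A3 hold with

$$\mathcal C_2=\{\mathbf u\mathbf w^T:\mathbf u\in[\tfrac18,4]^2\},\qquad\mathcal C_3=\{\alpha\mathbf w:\alpha\in[\tfrac12,6]\}.$$

If $\mathbf D_0=\mathbf 1\mathbf w_0^T$ for a fixed nonnegative unit vector $\mathbf w_0$, then $\mathbf w=\mathbf w_0$. In that case these sets are deterministic and $\mathbf D_0\in\mathcal C_2$.

### B. The Limit Is a Saddle Point

Let $\mathbf D_*=\frac{\sqrt5}2\mathbf 1\mathbf w^T$. By (7), both observations have the code $\sqrt5\,\mathbf w$ at $\mathbf D_*$, so all rates equal $5/2$. Each count has mean $3$. By Lemma 1 in Appendix B, each row of $\nabla f(\mathbf D_*)$ is

$$\left(1-\tfrac{3}{5/2}\right)\sqrt5\,\mathbf w^T+\tfrac25\cdot\tfrac{\sqrt5}2\,\mathbf w^T=\mathbf 0.$$

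The proof of Theorem 2 shows that only one stationary point has the form $e^{\mathbf x}\mathbf w^T$. Hence $\mathbf D_t\to\mathbf D_*$ almost surely.

Choose a unit vector $\mathbf z\perp\mathbf w$. If $\mathbf w$ has a zero entry, take $\mathbf z$ to be the corresponding coordinate vector. Form $\mathbf D^\delta$ by adding $\delta\mathbf z^T$ to the first row of $\mathbf D_*$. Encode $(1,5)^T$ by $\sqrt5\,\mathbf w$ and $(5,1)^T$ by $\sqrt5\,\mathbf w+\delta\mathbf z$. All of these are feasible for small $\delta>0$.

The only rate that changes is the first rate of $(5,1)^T$, which becomes $5/2+\delta^2$. Therefore

$$f(\mathbf D^\delta)-f(\mathbf D_*)\le\frac{\delta^2}5+\frac12\left[\frac{\delta^2}{10}+\delta^2-5\log\Big(1+\frac{2\delta^2}5\Big)\right]=-\frac{\delta^2}4+O(\delta^4).$$

Thus the limit is almost surely not a local minimum, and random initialization does not change this.

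## VI. Conclusion

The convergence guarantees for the SA algorithm follow from one pathwise inequality for the gap between the surrogate and empirical losses. The three losses share a limit, and the estimates converge to a stationary point, which need not be a local minimum. Like the theorems of [1], these results do not cover the memory-limited variants of the algorithm.

## Appendix A: Proof of Proposition 1

(i) The orthogonal projection $\mathbf P=\mathbf w\mathbf w^T$ has nonnegative entries. So the maps $\mathbf a\mapsto\mathbf P\mathbf a$ and $\mathbf D\mapsto\mathbf D\mathbf P$ preserve the orthants, and they strictly reduce the norm of any point they move.

If $\mathbf D=\mathbf D\mathbf P$, the first map leaves $\mathbf D\mathbf a$ unchanged, so it must fix the minimizer $\mathbf a(\mathbf y,\mathbf D)$. If $\mathbf a_n=\mathbf P\mathbf a_n$ for all $n\le t$, the second map leaves each $\mathbf D\mathbf a_n$ unchanged, so it must fix $\mathbf D_t$. The claim follows by induction from $\mathbf a_1=\mathbf P\mathbf a_1$.

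(ii) By (i), it suffices to take the infimum over codes $e^\beta\mathbf w$. This logarithmic substitution, familiar from geometric programming, gives

$$\ell(\mathbf y,e^{\mathbf x}\mathbf w^T)=\lambda\sum_ie^{2x_i}+\inf_{\beta\in\mathbb R}\Big\{\mu e^{2\beta}+\sum_i\big[e^{x_i+\beta}-y_i(x_i+\beta)+\log y_i!\big]\Big\}.$$

The expression in braces is nonnegative and jointly convex in $(\mathbf x,\beta)$, so its infimum is finite and convex in $\mathbf x$. The first term is strictly convex. Averaging over $\mathbf y$ finishes the proof. □

## Appendix B: Proofs of Theorems 1 and 2

The function (1) is smooth wherever the rates are positive, and a locally Lipschitz map is Lipschitz on compact sets. So there is a constant $L$ such that, for all $\mathbf y\in\mathcal C_1$, both $\ell'$ and $\nabla_{\mathbf D}\ell'$ are bounded by $L$ and $L$-Lipschitz on $\mathcal C_2\times\mathcal C_3$. On $\mathcal C_2$, the function $\ell(\mathbf y,\cdot)$ is a minimum over $\mathcal C_3$, so it too is bounded by $L$ and $L$-Lipschitz. Consequently,

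$$f_t-f=\sum_{\mathbf y\in\mathcal C_1}\big(p_t(\mathbf y)-p(\mathbf y)\big)\ell(\mathbf y,\cdot)\quad\text{is bounded by }L\epsilon_t\text{ and }L\epsilon_t\text{-Lipschitz on }\mathcal C_2. \tag{8}$$

We also use the standard growth bound for strongly convex functions. If $g-\rho\|\cdot\|^2$ is convex on a convex set and $\mathbf x_*$ minimizes $g$ there, then on that set

$$g(\mathbf x)-g(\mathbf x_*)\ge\rho\|\mathbf x-\mathbf x_*\|^2. \tag{9}$$

*Proof of Theorem 1.* Each $p_t(\mathbf y)$ has mean $p(\mathbf y)$ and variance at most $1/t$, so $\mathbb E\sum_t\epsilon_t/t\le|\mathcal C_1|\sum_tt^{-3/2}<\infty$. Together with the strong law of large numbers, this gives (6) almost surely. Fix a sample path on which (6) holds. The rest of the appendix is deterministic.

For $t\ge2$, let $\Delta_t=\|\mathbf D_t-\mathbf D_{t-1}\|$. By (9), and because $\mathbf D_{t-1}$ minimizes the sum of the first $t-1$ terms of $tf'_t$,

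$$\lambda t\Delta_t^2\le t\big[f'_t(\mathbf D_{t-1})-f'_t(\mathbf D_t)\big]\le\ell'(\mathbf y_t,\mathbf D_{t-1},\mathbf a_t)-\ell'(\mathbf y_t,\mathbf D_t,\mathbf a_t)\le L\Delta_t. \tag{10}$$

Hence $L\Delta_t\le c/t$, where $c=L^2/\lambda$.

Define the gap $\gamma_t=f'_t(\mathbf D_t)-f_t(\mathbf D_t)\ge0$. By (4), the $t$th terms of $f'_t$ and $f_t$ agree at $\mathbf D_{t-1}$, so $f'_t(\mathbf D_{t-1})=f_t(\mathbf D_{t-1})+(1-1/t)\gamma_{t-1}$. The inequality $f'_t(\mathbf D_t)\le f'_t(\mathbf D_{t-1})$ therefore reads

$$\gamma_t\le\gamma_{t-1}-\frac{\gamma_{t-1}}t+\big[f_t(\mathbf D_{t-1})-f_t(\mathbf D_t)\big]. \tag{11}$$

We estimate the bracket in two ways. First, by (8) it is at most $f(\mathbf D_{t-1})-f(\mathbf D_t)+c\epsilon_t/t$. So $v_t=f(\mathbf D_t)+\gamma_t\ge0$ satisfies

$$v_t\le v_{t-1}-\frac{\gamma_{t-1}}t+\frac{c\epsilon_t}t. \tag{12}$$

Summing gives $\sum_t\gamma_{t-1}/t<\infty$. Second, the bracket is at most $L\Delta_t\le c/t$. So $\gamma_t\le\gamma_{t-1}+c/t$, and

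$$\gamma_t^2\le\gamma_{t-1}^2+\frac{2c\gamma_{t-1}}t+\frac{c^2}{t^2}. \tag{13}$$

A nonnegative sequence whose increases are summable converges. Thus $v_t$ and $\gamma_t^2$ converge, and $\sum_t\gamma_{t-1}/t<\infty$ forces $\gamma_t\to0$. Hence $f(\mathbf D_t)=v_t-\gamma_t$ converges. By (8), both $f_t(\mathbf D_t)$ and $f'_t(\mathbf D_t)$ differ from it by at most $L\epsilon_t+\gamma_t\to0$. □

The next lemma identifies the gradient that appears in (3).

**Lemma 1.** *For $\mathbf y\in\mathcal C_1$, the function $\ell(\mathbf y,\cdot)$ is differentiable relative to $\mathcal D$ at each $\mathbf D\in\mathcal C_2$. Its gradient $\nabla_{\mathbf D}\ell'(\mathbf y,\mathbf D,\mathbf a(\mathbf y,\mathbf D))$ is continuous on $\mathcal C_2$.*

*Proof.* Suppress $\mathbf y$. Let $\mathbf D'\to\mathbf D$ in $\mathcal D$, and let $\mathbf a'$ and $\mathbf a$ be the corresponding optimal codes. Then

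$$\mu\|\mathbf a'\|^2\le\ell'(\mathbf D',\mathbf a')\le\ell'(\mathbf D',\mathbf a)\to\ell(\mathbf D).$$

So $\mathbf a'$ stays bounded, and by lower semicontinuity its limit points are optimal for $\mathbf D$. By uniqueness, $\mathbf a'\to\mathbf a$, which gives the continuity. Moreover,

$$\ell'(\mathbf D',\mathbf a')-\ell'(\mathbf D,\mathbf a')\le\ell(\mathbf D')-\ell(\mathbf D)\le\ell'(\mathbf D',\mathbf a)-\ell'(\mathbf D,\mathbf a),$$

and both bounds equal $\langle\nabla_{\mathbf D}\ell'(\mathbf D,\mathbf a),\mathbf D'-\mathbf D\rangle+o(\|\mathbf D'-\mathbf D\|)$. □

*Proof of Theorem 2.* We first show that limit points are stationary, and then that there is only one in the orthant case.

Let $r_{n,t}=\|\mathbf a_n-\mathbf a(\mathbf y_n,\mathbf D_t)\|$. Applying (9) to each code gives $\gamma_t\ge\frac\mu t\sum_{n=1}^tr_{n,t}^2$. Compare both $\nabla f'_t$ and $\nabla f$ with $\nabla f_t$. By Lemma 1 and the Cauchy–Schwarz inequality,

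$$\|\nabla f'_t(\mathbf D_t)-\nabla f(\mathbf D_t)\|\le\frac Lt\sum_{n=1}^tr_{n,t}+L\epsilon_t\le L\sqrt{\gamma_t/\mu}+L\epsilon_t\to0. \tag{14}$$

By (5), $\langle\nabla f'_t(\mathbf D_t),\mathbf D-\mathbf D_t\rangle\ge0$ for every $\mathbf D\in\mathcal D$. Along any subsequence converging to a point $\mathbf D_*$, (14) and the continuity of $\nabla f$ on $\mathcal C_2$ turn this into (3).

Now take the orthant case. By A2, $\mathbf a_1\ne\mathbf 0$ and no matrix in $\mathcal C_2$ has a zero row. So by Proposition 1(i), every limit point has the form $e^{\mathbf x}\mathbf w^T$. Each row of such a matrix can be scaled up or down within $\mathcal D$, so (3) implies $\nabla\phi(\mathbf x)=\mathbf 0$. By Proposition 1(ii), at most one $\mathbf x$ has this property. The sequence $\{\mathbf D_t\}$ thus lies in a compact set and has a single limit point, so it converges. □
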